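# THE EXACT THRESHOLD FOR ALMOST SURE LAST ITERATE CONVERGENCE OF FIXED-RADIUS SAM ON STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) is run with mini-batches and a fixed perturbation radius, whereas the known almost sure guarantee for its last iterate needs the radius to vanish. For $C^4$, smooth, strongly convex mini-batch losses and Robbins–Monro step sizes, we determine exactly which bounds on the Hessians and on their variation guarantee convergence at a fixed radius. In terms of the condition number alone, the threshold is $3$. Above it, there are losses on which SAM with power-law step sizes almost surely circles forever, from every initial point. Above $3+2\sqrt2$, locating a rest point of SAM to inverse polynomial accuracy takes any algorithm exponentially many gradient queries in the worst case.

## 1 OVERVIEW

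Let $f_1,\dots,f_N$ be the losses of the possible mini-batches, and let the training problem be

$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

SAM (Foret et al., 2021) is motivated by the robust objective $\max_{\|\epsilon\|\le\rho}f(x+\epsilon)$. It draws independent uniform indices $i_t$ and iterates

$$x_{t+1}=x_t-\eta_tV_{i_t}(x_t),\qquad V_i(x)=\nabla f_i\Big(x+\rho\frac{\nabla f_i(x)}{\|\nabla f_i(x)\|}\Big), \tag{2}$$

with the convention $0/0=0$. The model that is kept is the last iterate.

Nam et al. (2023) establish $\nabla f(x_t)\to0$ almost surely when $\rho$ is replaced by a square summable sequence. In practice $\rho$ is constant. For that case, Si & Yun (2023) show that (2) reaches a neighborhood of the minimizer of a strongly convex $f$, and that it need not reach the minimizer itself. Later guarantees for normalized SAM are deterministic, shrink the radius, or keep a residual term (Khanh et al., 2024; Oikonomou & Loizou, 2025; Adly & Le, 2026).

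Missing the minimizer of $f$ is not by itself a defect, since SAM is meant to prefer a different point. The more basic question is whether SAM settles on any point. To our knowledge, this is open even when every $f_i$ is strongly convex, in which case the robust objective has a unique minimizer.

We answer the question for this class with a necessary and sufficient condition. When the condition holds, the last iterate converges almost surely, in every dimension and with no assumption on the gradient noise. When it fails, SAM can reproduce arbitrary planar dynamics. Further exact thresholds govern the dynamics of each higher dimension.

## 2 LAST ITERATE CONVERGENCE AT A FIXED RADIUS

Fix $\rho>0$, $0<\mu\le L$ and $0\le\Delta\le L-\mu$, and write $\kappa=L/\mu$. We use three assumptions.

**(A.1)** Each $f_i$ is $C^4$, and $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$.

**(A.2)** $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\Delta$ whenever $\|x-y\|\le\rho$.

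**(A.3)** The step sizes are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

For $\Delta=L-\mu$, (A.2) follows from (A.1). All our thresholds are expressed through the number

$$\Gamma=\min\Big\{m^2-(m-\mu)(L-m)\;:\;\mu\le m\le\tfrac{L+\mu}2,\ \ (m-\mu)(L-m)\le\tfrac{\Delta^2}4\Big\}. \tag{3}$$

The *mean field* $V=\frac1N\sum_iV_i$ is $C^3$ outside the finite set $S$ of minimizers of the $f_i$. To account for its jumps on $S$, put

$$\mathcal V_h(x)=\overline{\operatorname{conv}}\{V(y):\|y-x\|\le h\},\qquad \mathcal V(x)=\bigcap_{h>0}\mathcal V_h(x).$$

A *rest point* is a point with $0\in\mathcal V(x)$. Outside $S$, this means $V(x)=0$.

For a subspace $E$ with orthonormal basis $(e_j)$, write $\operatorname{tr}_EM=\sum_j\langle e_j,Me_j\rangle$. The key fact about SAM is that its mean flow can contract areas and volumes even where it expands distances.

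**Lemma 1.** *Assume (A.1), (A.2), $k\ge2$ and $\Delta^2\le4(k-1)\Gamma$. Then $\operatorname{tr}_EDV(x)\ge k\mu$ for every $x\notin S$ and every $k$-dimensional subspace $E$.*

The case $k=2$ decides last iterate convergence.

**Theorem 1.**

*(a) If $\Delta^2\le4\Gamma$, then under (A.1)–(A.3), from every $x_0$, the iterates (2) converge almost surely to a rest point.*

*(b) If $\Delta^2>4\Gamma$, there are eight $C^\infty$ losses on $\mathbb R^4$ satisfying (A.1) and (A.2) with the following property. For every $x_0$ and every schedule $\eta_t=\eta_0(t+1)^{-p}$ with $\eta_0>0$ and $\frac12<p\le1$, the set of limit points of $(x_t)$ is almost surely a circle.*

Two consequences are derived in Appendix B.

- Under (A.1) and (A.3) alone, convergence is guaranteed **if and only if $\kappa\le3$**, whatever the radius.
- For every $\kappa$, the condition in (a) holds if $\Delta\le\sqrt2\mu$ and fails if $\Delta>2\mu$. In particular, if the Hessians are $M$-Lipschitz, SAM converges for every fixed $\rho\le\sqrt2\mu/M$.

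The circle in (b) is an instance of a general phenomenon.

**Theorem 2.** *Let $k\ge2$ and $\Delta^2>4(k-1)\Gamma$. Let $W:\mathbb R^k\to\mathbb R^k$ be $C^\infty$, with $\langle W(u),u\rangle\ge\frac12\|u\|^2$ for $\|u\|\ge1$. There are $r,\tau>0$ and $4k$ losses of class $C^\infty$ on $\mathbb R^k\times\mathbb R^k$, satisfying (A.1) and (A.2), such that*

$$V(u,0)=\big(\tau rW(u/r),\,0\big)\quad\text{on the disc }\mathcal D=\{(u,0):\|u\|\le r\}. \tag{4}$$

*Under (A.3), $\operatorname{dist}(x_t,\mathcal D)\to0$ almost surely, from every $x_0$.*

The field $W$ is arbitrary on the ball of radius $\frac12$. The threshold is exact for each $k$: if $\Delta^2\le4(k-1)\Gamma$, then (4) and Lemma 1 force $\operatorname{div}W>0$ on the unit ball. For example, under (A.1) alone, the mean flow can contain the Lorenz attractor once $\kappa>2+\sqrt3$.

We next ask how fast a rest point can be found. In analogy with Goldstein (1977), call $x$ an *$\varepsilon$-rest point* if $\operatorname{dist}(0,\mathcal V_{\varepsilon\rho}(x))\le\varepsilon L\rho$. A query returns the value and gradient of one $f_i$ at one point.

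**Theorem 3.** *Consider losses in dimension $d\ge2$ satisfying (A.1), (A.2) and $\|\nabla f_i(0)\|\le R_0L\rho$, where $R_0\ge1$. Let $0<\varepsilon\le1$.*

*(a) If $\Delta^2\le4\Gamma$, a randomly jittered version of SAM finds an $\varepsilon$-rest point with probability at least $2/3$ in $\operatorname{poly}(\kappa,R_0,1/\varepsilon)$ queries, independently of $d$ and $N$.*

*(b) If $\Gamma<0$, there is $C=C(\kappa,\Delta/\mu)$ such that, for even $d$, $N=2d$, $R_0=C$ and $\varepsilon=d^{-C}$, every randomized algorithm with this success probability needs $2^{\Omega(d)}$ queries in the worst case.*

Under (A.1) alone, $\Gamma<0$ means $\kappa>3+2\sqrt2$. Lemma 1 is proved in Appendix A, and the theorems in Appendices D–F.

## 3 CONCLUSION

On strongly convex losses, convergence of fixed-radius SAM is governed by how much the curvature can change across one perturbation. Below an explicit threshold the last iterate converges almost surely, and above it the last iterate can cycle.

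These results are worst-case statements about a class of losses. They do not cover non-convex losses, and they do not identify the limit with the minimizer of the robust objective. The query complexity for $3<\kappa\le3+2\sqrt2$ remains open.

## A THE MEAN FIELD OF SAM

Si & Yun (2023) call $V_i$ the virtual gradient map, and note that a potential for it is not guaranteed when $d>1$. To first order in $\rho$, it is the gradient of $f_i+\rho\|\nabla f_i\|$ (Compagnoni et al., 2023). We need its exact Jacobian.

For $x\notin S$, set $n=\nabla f_i(x)/\|\nabla f_i(x)\|$, $P=I-nn^\top$, $A=\nabla^2f_i(x+\rho n)$ and $B=\nabla^2f_i(x)$. If $x_i^\star$ is the minimizer of $f_i$, then

$$DV_i(x)=A+\frac{\rho}{\|\nabla f_i(x)\|}APB,\qquad \|DV_i(x)\|\le L+\frac{\rho L^2}{\mu\|x-x_i^\star\|}. \tag{5}$$

*Proof of Lemma 1.* Since $\operatorname{tr}_EA\ge k\mu$, it suffices to show $\operatorname{tr}_E(APB)\ge0$. Choose an orthonormal basis of $E$ with $e_2,\dots,e_k\perp n$. For a unit vector $e$, let $a=\frac12P(A+B)e$ and $q=\frac12P(A-B)e$. Then

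$$\langle e,APBe\rangle=\|a\|^2-\|q\|^2,\qquad\|q\|\le\Delta/2.$$

So $e_1$ contributes at least $-\Delta^2/4$.

Now let $e\perp n$, $\bar L=\frac{L+\mu}2$ and $R=\frac{L-\mu}2$. Both $a+q=PAe$ and $a-q=PBe$ lie within distance $R$ of $\bar Le$. The parallelogram law gives $\|a-\bar Le\|^2+\|q\|^2\le R^2$, so

$$\|a\|\ge m:=\bar L-\sqrt{R^2-\|q\|^2}.$$

Here $m\in[\mu,\bar L]$ and $(m-\mu)(L-m)=\|q\|^2\le\Delta^2/4$. By (3), $e$ contributes at least $\Gamma$. The trace is therefore at least $(k-1)\Gamma-\Delta^2/4\ge0$. $\square$

**Lemma 2.** *Under (A.1) and (A.3), the iterates are bounded by a deterministic constant. With $\zeta_t=V_{i_t}(x_t)-V(x_t)$, the series $\sum_t\eta_t\zeta_t$ converges almost surely.*

*Proof.* We have $V_i(x)=Hx+w$, where $H$ is an average of Hessians and $\|w\|\le b:=\max_i\|\nabla f_i(0)\|+L\rho$. Once $\eta_t\le1/L$,

$$\|x_{t+1}\|\le(1-\eta_t\mu)\|x_t\|+\eta_tb\le\max\{\|x_t\|,b/\mu\}. \tag{6}$$

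Thus the $\zeta_t$ are bounded martingale differences, and the partial sums of the series form an $L^2$-bounded martingale. $\square$

## B DISCUSSION OF THE THRESHOLD

From (3), $\mu^2-\Delta^2/4\le\Gamma\le\mu^2$. Hence $\Delta^2\le4\Gamma$ holds for $\Delta\le\sqrt2\mu$ and fails for $\Delta>2\mu$. As $L\to\infty$ with $\mu,\Delta$ fixed, $\Gamma\to\mu^2-\Delta^2/4$. So $\sqrt2$ is the best constant that works for all $\kappa$. For $M$-Lipschitz Hessians, take $\Delta=\min\{M\rho,L-\mu\}$.

When $\Delta=L-\mu$, the last constraint in (3) is void. Minimizing $2m^2-(L+\mu)m+L\mu$ gives

$$\Gamma=\mu^2\quad(\kappa\le3),\qquad\Gamma=\tfrac{\mu^2}8(6\kappa-\kappa^2-1)\quad(\kappa\ge3).$$

The condition $\Delta^2\le4(k-1)\Gamma$ then reads

$$\kappa\le\frac{\sqrt{2k}+\sqrt{k-1}}{\sqrt{2k}-\sqrt{k-1}}.$$

The right side equals $3$ for $k=2$ and $2+\sqrt3$ for $k=3$. It increases to $3+2\sqrt2$, the value at which $\Gamma$ changes sign.

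## C THEOREMS USED IN THE PROOFS

The map $\mathcal V$ has closed graph, nonempty compact convex values and linear growth. By Lemma 2, the next theorem applies to almost every run of (2).

**Theorem 4** (Benaïm et al., 2005, Propositions 1.3 and 3.27, Lemma 3.5, Theorem 3.6). *Let $x_{t+1}\in x_t-\eta_t(\mathcal V(x_t)+\zeta_t)$ be bounded, with $\eta_t\to0$, $\sum\eta_t=\infty$ and $\sum\eta_t\zeta_t$ convergent. Let $\Lambda$ be its set of limit points.*

*(i) $\Lambda$ is internally chain transitive for $\dot x\in-\mathcal V(x)$. Each of its points lies on a solution that stays in $\Lambda$ for all positive and negative times.*

*(ii) Suppose a continuous function $U$ is nonincreasing along solutions, and $U(x(t))<U(x(0))$ for $t>0$ whenever $x(0)$ lies outside a set $Y$. If $U(Y)$ has empty interior, then $\Lambda\subset Y$.*

The set $\Lambda$ is also compact and connected, because the iterates are bounded and their increments tend to zero.

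**Theorem 5** (Pemantle, 1990, Theorem 1). *Let $x_{t+1}=x_t-\eta_t(V(x_t)+\zeta_t)$, with martingale differences $\zeta_t$ and $\eta_t\asymp t^{-p}$, $\frac12<p\le1$. Let $V$ be smooth, let $V(z)=0$, and let $-DV(z)$ have an eigenvalue with positive real part. Suppose that for $x_t$ near $z$, the noise is uniformly bounded and $\mathbb E[\langle\zeta_t,e\rangle^+\mid\mathcal F_t]\ge c>0$ for all unit vectors $e$. Then $\mathbb P(x_t\to z)=0$.*

**Theorem 6** (Babichenko, 2016, extending Hirsch et al., 1989). *There are absolute constants $\lambda,\varepsilon_0>0$ with the following property. Suppose a randomized algorithm, for every $F:[0,1]^k\to[0,1]^k$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$, finds with probability at least $2/3$ a point $z$ with $\|F(z)-z\|_\infty\le\varepsilon_0$. Then it needs $2^{\Omega(k)}$ evaluations of $F$.*

## D PROOF OF THEOREM 1(a)

We may assume $d\ge2$. If $d=1$, add a coordinate $y$ with loss $\mu y^2/2$ and start it at zero, where it stays.

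By (5), $DV$ is locally integrable. Since $V$ is $C^1$ along every line that avoids $S$, it lies in $W^{1,1}_{\rm loc}$ with weak derivative $DV$. By Lemma 1, $\operatorname{tr}_EDV\ge2\mu$ for all planes $E$.

That area contraction forces bounded orbits of a $C^1$ flow to converge is due to Smith (1986); see also Li & Muldowney (1995). Here the field is discontinuous and the iterates are noisy, so we work with a Lyapunov function. Its construction rests on Cartan's homotopy formula.

**Lemma 3.** *Let $X\in W^{1,1}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ have linear growth, with $\operatorname{tr}_EDX\ge2\mu$ almost everywhere for all planes $E$. Let $\omega$ be an $\ell$-Lipschitz vector field. There are a locally Lipschitz function $U$ and a measurable skew-symmetric matrix field $K$ such that*

$$\nabla U=\omega+KX,\qquad\|K\|\le\ell/\mu\qquad\text{almost everywhere.}$$

*Proof.* First let $X$ and $\omega$ be smooth. Let $\phi_t$ be the flow of $-X$, let $J_t=D\phi_t$, and write $\operatorname{curl}\omega=D\omega-D\omega^\top$. The field $\omega_t=J_t^\top\omega(\phi_t)$ has curl

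$$C_t=J_t^\top(\operatorname{curl}\omega)(\phi_t)J_t.$$

The area spanned by $J_ta$ and $J_tb$ has logarithmic derivative $-\operatorname{tr}_{E_t}DX(\phi_t)\le-2\mu$, where $E_t$ is their span. A skew form evaluated on two vectors is at most its norm times the area they span. Hence $\|C_t\|\le2\ell e^{-2\mu t}$.

Using $\partial_tJ_t=-DX(\phi_t)J_t$ and $X(\phi_t)=J_tX$, we compute

$$\partial_t\omega_t+\nabla\big(\langle\omega,X\rangle\circ\phi_t\big)=-J_t^\top(\operatorname{curl}\omega)(\phi_t)X(\phi_t)=-C_tX.$$

Put $K_T=-\int_0^TC_t\,dt$. This matrix is skew and has norm at most $\ell/\mu$. Integrating the identity shows that $\omega+K_TX$ differs from $\omega_T$ by a gradient. Its curl is therefore bounded by $2\ell e^{-2\mu T}$.

In general, mollify $X$ and $\omega$ at scale $1/j$, which preserves the hypotheses, and take $T=j$. A subsequence of the resulting matrix fields converges weak-$*$ in $L^\infty$ to a skew $K$ with $\|K\|\le\ell/\mu$. The mollified fields converge in $L^1_{\rm loc}$, so $\omega+KX$ has zero distributional curl. Being locally bounded, it is the gradient of a locally Lipschitz function. $\square$

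Let $\chi(x)=\min\{1,\operatorname{dist}(x,S)/\rho\}$. By (5), $\omega=\chi V$ is globally Lipschitz. Lemma 3 with $X=V$ gives $U$ such that, almost everywhere,

$$\langle\nabla U,V\rangle=\chi\|V\|^2,\qquad\|\nabla U\|\le C\|V\|. \tag{7}$$

Let $Z=\{x\notin S:V(x)=0\}$. Two steps remain.

Step 1: Almost surely, $\Lambda\subset Z\cup S$.

Step 2: Almost surely, $\Lambda$ is a single point.

**Proof of Step 1**

For mollifications $U_j$ of $U$, (7) and the continuity of $V$ give $\langle\nabla U_j,V\rangle\to\chi\|V\|^2$ locally uniformly outside $S$. So along a solution, $\frac d{dt}U(x(t))=-\chi\|V\|^2$ while $x(t)\notin S$.

On the set of times with $x(t)\in S$, the locally Lipschitz function $U(x(t))$ takes finitely many values. Its derivative thus vanishes almost everywhere on that set. Hence $U$ has the monotonicity required by Theorem 4(ii), with $Y=Z\cup S$.

For $z\in Z$, the kernel of $DV(z)$ contains no plane, by Lemma 1. So $d-1$ components of $V$ have independent gradients at $z$, and $Z$ is locally contained in an embedded $C^3$ curve. Countably many such curves cover $Z$.

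By (7), $|U(y)-U(z)|=O(\|y-z\|^2)$ for $z\in Z$. The restriction of $U$ to each curve is therefore locally Lipschitz, with zero derivative at the points of $Z$. So $U(Z\cup S)$ has measure zero, and Theorem 4(ii) applies.

**Proof of Step 2**

Let $Z^\circ$ be the set of $z\in Z$ near which $Z$ coincides with an embedded open $C^3$ curve through $z$.

Suppose $\Lambda$ is not a point. Being connected, it contains a point of $Z$. Every small ball around that point contains a nondegenerate subcontinuum of $\Lambda$. This subcontinuum lies in one of the curves of Step 1, so it is an arc. Hence $\Lambda$ meets $Z^\circ$. We show that each $z\in Z^\circ$ traps the iterates.

If $e$ is the unit tangent to $Z$ at a point $y$ near $z$, then $DV(y)e=0$. Lemma 1 gives

$$\langle w,DV(y)w\rangle\ge2\mu\|w\|^2\qquad(w\perp e). \tag{8}$$

Let $\delta(x)=\operatorname{dist}(x,Z)$. Near $z$, the function $\delta^2$ is $C^2$, and (8) implies $\langle\nabla\delta^2,V\rangle\ge2\mu\delta^2$.

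Choose $C^3$ coordinates $\Psi=(\theta,w)\in\mathbb R\times\mathbb R^{d-1}$, centered at $z$, in which $Z=\{w=0\}$. In these coordinates the field is

$$\big(a(\theta)w,\ H(\theta)w\big)+O(\|w\|^2).$$

The coefficients $a,H$ are $C^2$, because they are blocks of $D\Psi\,DV\,D\Psi^{-1}$ along $Z$. The matrix $H$ is similar to the compression of $DV$ to $e^\perp$, so it is invertible by (8). Thus $g=\theta-a(\theta)H(\theta)^{-1}w$ is $C^2$ and satisfies $\langle\nabla g,V\rangle=O(\delta^2)$.

For small $r$, the function $\Phi=g^2+\delta^2$ vanishes only at $z$ in $\bar B(z,2r)$, and on this ball

$$\langle\nabla\Phi,V\rangle\ge(2\mu-C|g|)\delta^2\ge0.$$

For large $t$, all steps are shorter than $r$. Taylor's formula then gives

$$\mathbb E[\Phi(x_{t+1})\mid\mathcal F_t]\le\Phi(x_t)+C\eta_t^2\qquad\text{whenever }x_t\in B(z,r).$$

So $\Phi(x_t)+C\sum_{s\ge t}\eta_s^2$, stopped on leaving $B(z,r)$, is a nonnegative supermartingale.

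Let $c>0$ be the minimum of $\Phi$ on $r\le\|x-z\|\le2r$, and let $O_{z,r}=\{x\in B(z,r):\Phi(x)<c/4\}$. If $t$ is large and $x_t\in O_{z,r}$, the maximal inequality shows that the iterates stay in $B(z,r)$ forever with conditional probability at least $\frac12$. By Lévy's zero–one law, almost every run that visits $O_{z,r}$ infinitely often eventually stays in $B(z,r)$.

For each integer $j$, cover $Z^\circ$ by countably many sets $O_{z,r}$ with $r<1/j$. Almost surely, if $\Lambda$ meets $Z^\circ$, then $\operatorname{diam}\Lambda\le2/j$ for all $j$. So $\Lambda$ is a single point, and by Theorem 4(i) it is a rest point. $\square$

## E PROOFS OF THEOREM 2 AND THEOREM 1(b)

The rescaling $f_i\mapsto\rho^2f_i(\cdot/\rho)$ lets us assume $\rho=1$. Since $\Delta^2>4(k-1)\Gamma$, we can choose $m_0,m_1\in(\mu,\frac{L+\mu}2]$ and $q_0,q_1>0$ with

$$q_l^2<\min\{(m_l-\mu)(L-m_l),\Delta^2/4\}\quad(l=0,1),\qquad\gamma:=\frac{q_0^2-(k-1)(m_1^2-q_1^2)}k>0.$$

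Indeed, take $m_0=\frac{L+\mu}2$ and $q_0$ just below $\Delta/2$, and obtain $(m_1,q_1)$ by perturbing a minimizer of (3).

We will choose small parameters $\alpha,\delta,r,\tau$, in this order. The constants $c,C,C_0,C_1$ and those in $O(\cdot)$ depend only on $\mu,L,\Delta,m_l,q_l$ and a lower bound on $\gamma$. Derivatives are measured in operator norm. A bar denotes the average over $i$, and $V_u,V_v$ are the two blocks of $V$ at $x=(u,v)$.

Step 1: Choose pairs of Hessians that nearly cancel the restoring force along $u$.

Step 2: Join each pair into one strongly convex loss.

Step 3: Insert $W$.

Step 4: Show that $\mathcal D$ attracts almost every run.

**Proof of Step 1**

Index the losses by $i=(j,a,b)\in\{1,\dots,k\}\times\{\pm1\}^2$. Let $M_j$ be the diagonal matrix with $m_0$ in position $j$ and $m_1$ elsewhere. Define $Q_j$ likewise from $q_0,q_1$, and let $M_j'=(L+\mu)I-M_j$. Set

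$$B_i=\begin{pmatrix}M_j&bQ_j\\bQ_j&M_j'\end{pmatrix},\qquad A_i=\begin{pmatrix}M_j&-bQ_j\\-bQ_j&M_j'\end{pmatrix},\qquad n_i=(ae_j,0).$$

These matrices split into $2\times2$ blocks with eigenvalues in the open interval $(\mu,L)$. Moreover, $\|A_i-B_i\|<\Delta$.

Let $P_i=I-n_in_i^\top$ and $J_i=I+sP_iB_i$. The upper left block of $A_iP_iB_i$ is diagonal, with $-q_0^2$ in position $j$ and $m_1^2-q_1^2$ elsewhere. The lower right block is diagonal and positive. The other two blocks are odd in $b$.

Let $\bar m=(m_0+(k-1)m_1)/k$. For $0<\alpha<\mu/2$, choose $s=(\bar m-\alpha)/\gamma\in[c,C]$. Then

$$\overline{A_iJ_i}=\operatorname{diag}(\alpha I,\beta I)\ \text{ with }\beta\ge\mu,\qquad B_iJ_i=B_i+sB_iP_iB_i\succeq\mu I. \tag{9}$$

In particular, $\|J_ix\|\ge\|x\|/\kappa$.

**Proof of Step 2**

Let $p_i(x)=s^{-1}\langle n_i,x\rangle+\frac12x^\top B_ix$. The ascent step of $p_i$ maps $x$ to $n_i+y_i(x)$, where

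$$y_i(x)=x+\frac{n_i+sB_ix}{\|n_i+sB_ix\|}-n_i=J_ix+O(\|x\|^2).$$

On $\|x\|\le c$, the first two derivatives of $y_i$ are bounded, and $c\|x\|\le\|y_i(x)\|\le C\|x\|$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The cutoff $\theta(y)=\vartheta(\delta\log(\|y\|/\delta))$ equals $1$ for $\|y\|\le\delta e^{-1/\delta}$ and vanishes for $\|y\|\ge\delta$. It satisfies $\|y\|\|\nabla\theta\|+\|y\|^2\|\nabla^2\theta\|\le C\delta$. Define

$$f_i^0(n_i+y)=p_i(n_i+y)+\tfrac12\theta(y)\,y^\top(A_i-B_i)y.$$

Then $\nabla^2f_i^0=(1-\theta)B_i+\theta A_i+O(\delta)$. Let $V^0$ be the mean field of these losses.

We first estimate $V^0$ away from the origin. The SAM field of $p_i$ is a subgradient of the $\mu$-strongly convex function $p_i+\|\nabla p_i\|$. The average $V^p$ of these fields vanishes at $0$, by the symmetry $a\mapsto-a$. So $\langle V^p(x),x\rangle\ge\mu\|x\|^2$.

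Now consider any change of $p_i$ that is supported in $B(n_i,\delta)$ and moves its gradient by $O(\delta)$. Since $\|\nabla p_i\|\ge\mu/2$ on this ball, the normalized gradient also moves by $O(\delta)$, and so does the SAM field. Hence $V^0$, and the mean field $\tilde V$ of any such change, satisfy

$$\langle\tilde V(x),x\rangle\ge\tfrac\mu2\|x\|^2\qquad(\|x\|\ge C_0\delta). \tag{10}$$

For $\|x\|\le C_0\delta$, the ascent step is still $n_i+y_i(x)$, and $|\theta(y_i(x))-\theta(x)|\le C\delta$. Therefore

$$V^0(x)=\big[(1-\theta(x))\overline{B_iJ_i}+\theta(x)\overline{A_iJ_i}\big]x+O(\delta\|x\|).$$

Take $\delta\le c\alpha$. By (9) and (10),

$$\langle V^0(x),x\rangle\ge\tfrac\alpha2\|x\|^2\qquad\text{for all }x. \tag{11}$$

On the ball of radius $r_0=c\delta e^{-1/\delta}$, we have exactly $V^0=\overline{A_iy_i}$. There, $\|D^2V^0\|\le C$ and $DV^0(0)=\operatorname{diag}(\alpha I,\beta I)$.

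**Proof of Step 3**

Take $r\le cr_0$. Take $\tau\le\alpha$ so small that $\tau\|D^lW(u)\|\le\alpha$ for $l\le2$ and $\|u\|\le2$. Let $\xi:\mathbb R^k\to[0,1]$ be a radial cutoff with a fixed smooth profile, equal to $1$ on the unit ball and supported in the ball of radius $2$. The correction we need is

$$Y(u)=\xi(u/r)\big[\tau rW(u/r)-V_u^0(u,0)\big],\qquad\|D^lY\|\le C\alpha r^{1-l}\quad(l\le2).$$

The field $Y$ need not be a gradient. However, the ascent step lifts $u$ injectively into the $v$ coordinates, and this lets us prescribe the $u$-derivative of the loss freely.

Write $y_i(u,0)=(g_i(u),h_i(u))$. The matrix $Dh_i(0)=sbQ_j$ has bounded inverse. So $h_i$ has a smooth inverse on a ball of radius $c$, with bounded first and second derivatives. Define

$$\psi_i(u,v)=\xi(w/r)\,\big\langle Y(h_i^{-1}(v)),w\big\rangle,\qquad w=u-g_i(h_i^{-1}(v)),$$

and extend it by zero. This function is smooth, is supported in a ball of radius $Cr$, and has $\|D^l\psi_i\|\le C\alpha r^{2-l}$ for $l\le2$. At the point $y_i(u,0)$ we have $w=0$, so $\nabla_u\psi_i(y_i(u,0))=Y(u)$.

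The final losses are $f_i(x)=f_i^0(x)+\psi_i(x-n_i)$. Their Hessians lie within $O(\alpha)$ of the segment from $B_i$ to $A_i$. So (A.1) and (A.2) hold for small $\alpha$. The bound (10) applies to their mean field $V$, and

$$V(x)=V^0(x)+\overline{\nabla\psi_i(y_i(x))}\qquad(\|x\|\le C_0\delta). \tag{12}$$

The reflection $v\mapsto-v$ exchanges $f_{(j,a,b)}$ and $f_{(j,a,-b)}$, so $V_v(u,0)=0$. For $\|u\|\le r_0$, (12) gives

$$V_u(u,0)=\xi(u/r)\,\tau rW(u/r)+(1-\xi(u/r))V_u^0(u,0). \tag{13}$$

This proves (4).

**Proof of Step 4**

The last term of (12) vanishes for $\|x\|\ge C_1r$, for some $C_1\ge2$. We take $r$ small enough that $2C_1r\le r_0$. On the ball of radius $2C_1r$, the field $V$ is smooth and $DV=\operatorname{diag}(\alpha I,\beta I)+O(\alpha)$. Together with (10)–(13) and $V_v(u,0)=0$, this gives

$$\begin{aligned}
\langle V(x),x\rangle&\ge\tfrac\alpha2\|x\|^2&&(\|x\|\ge C_1r),\\
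\langle V_v(x),v\rangle&\ge\tfrac\mu2\|v\|^2&&(\|x\|\le2C_1r),\\
\langle V_u(u,0),u\rangle&\ge\tfrac\tau2\|u\|^2&&(r\le\|u\|\le2C_1r).
\end{aligned} \tag{14}$$

Take a point of $\Lambda$ that maximizes $\|x\|$, and the solution through it from Theorem 4(i). Suppose $\|x\|>C_1r$. The first inequality passes to $\mathcal V$ in that region, so the norm was larger slightly earlier, a contradiction. Hence $\|x\|\le C_1r$ on $\Lambda$.

The same argument with the second inequality gives $v=0$ on $\Lambda$. The third then gives $\|u\|\le r$. So $\Lambda\subset\mathcal D$ almost surely, which proves Theorem 2. $\square$

**Proof of Theorem 1(b)**

Take $k=2$ and $W(u)=(4\|u\|^2-1)u+u^\perp$, where $u^\perp$ is $u$ rotated by a right angle. On $\mathcal D$, the flow rotates at constant angular speed. Its radius moves strictly toward $r/2$ unless it equals $0$ or $r/2$. The only internally chain transitive subsets of $\mathcal D$ are thus the origin and the circle of radius $r/2$.

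The matrix $-DV(0)$ has the eigenvalues $\tau(1\pm\sqrt{-1})$. Since $Y(0)=0$, we have $\nabla\psi_i(0)=0$, and so

$$V_i(0)=a\big((s^{-1}+m_0)e_j,\ bq_0e_j\big).$$

These eight vectors form a symmetric set spanning $\mathbb R^4$. By continuity, the noise conditions of Theorem 5 hold near the origin.

A run converging to $0$ eventually agrees with a process driven by globally smooth fields equal to the $V_i$ near $0$. Theorem 5 therefore gives $\mathbb P(x_t\to0)=0$, and $\Lambda$ is almost surely the circle. $\square$

## F PROOF OF THEOREM 3

Rescale so that $L=\rho=1$.

**Proof of (a)**

Start from $x_0=0$ and run $x_{t+1}=x_t-\eta V_{i_t}(x_t+\varepsilon z_t)$, where the $z_t$ are independent and uniform in the unit ball. The mean field is $X(x)=\mathbb E\,V(x+\varepsilon z)\in\mathcal V_\varepsilon(x)$. It inherits the trace bound of Lemma 1 for planes.

For every $y$, we have $\mathbb E\|y+\varepsilon z\|^{-1}\le\mathbb E\|\varepsilon z\|^{-1}\le2/\varepsilon$. By (5), $X$ is $\ell$-Lipschitz with $\ell=1+2\kappa/\varepsilon$. As in (6), for $\eta\le1$ the iterates stay in the ball of radius $R=\kappa(R_0+2)$. On this ball the stochastic gradients have norm at most $2R$.

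Lemma 3 with $\omega=X$ gives $\nabla U=(I+K)X$, with $\|I+K\|\le G:=1+\kappa\ell$. Let $\sigma=1/(16G\ell)$, and write any point $y$ as $x-\sigma X(x)+e$. Integrating $\nabla U$ along the segment from $x$ to $y$, and using that $K$ is skew, gives

$$U(y)\le U(x)-\sigma\|X(x)\|^2+G\|X(x)\|\|e\|+G\ell\big(\sigma^2\|X(x)\|^2+\|e\|^2\big). \tag{15}$$

This holds first for almost every pair $(x,y)$, and then for all pairs by continuity.

Run $m$ blocks of $m$ steps with $\eta=\sigma/m$. In a block from $x$ to $y$, let $\Xi$ be the largest norm of a partial sum of $\eta$ times the noise. Doob's inequality gives $\mathbb E\,\Xi^2\le16R^2\sigma^2/m$.

The largest displacement $D$ within the block satisfies $D\le\sigma\|X(x)\|+\sigma\ell D+\Xi$. Hence

$$\|e\|\le\sigma\ell D+\Xi\le2\sigma^2\ell\|X(x)\|+2\Xi.$$

Substituting in (15) and applying Young's inequality yields

$$U(y)\le U(x)-\tfrac\sigma2\|X(x)\|^2+5G^2\Xi^2/\sigma.$$

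The oscillation of $U$ on the ball is at most $4GR^2$. Summing over the blocks, the starting point $\hat x$ of a uniformly random block satisfies

$$\mathbb E\|X(\hat x)\|^2\le288\,G^2\ell R^2/m.$$

Take $m=\lceil864\,G^2\ell R^2/\varepsilon^2\rceil$. By Markov's inequality, $\hat x$ is an $\varepsilon$-rest point with probability at least $2/3$. The method uses $2m^2$ queries.

**Proof of (b)**

Since $\Gamma<0$, we can choose the numbers in Appendix E with $m_1<q_1$, independently of $k$. Then $\gamma\ge\min\{q_0^2,q_1^2-m_1^2\}$. So all constants of that construction, including $\alpha$ and $r$, are independent of $k$. Also $\|\nabla f_i(0)\|=1/s\le C$.

Let $F$ be as in Theorem 6, and let $\Pi$ be the coordinatewise projection onto the cube. We first smooth $F$ at polynomial query cost. Daskalakis et al. (2021) use a step of this kind for min-max problems.

Take $k+1$ cubical grids of side $h=\varepsilon_0/\lambda$, with grid $j\in\{0,\dots,k\}$ shifted by $\frac{jh}{k+1}(1,\dots,1)$. Let $c_j(z)$ be the center of the cell of grid $j$ containing $z$. Let $\varphi:\mathbb R\to[0,1]$ be a smooth $h$-periodic function that vanishes near $h\mathbb Z$ and equals $1$ at distance at least $\frac h{3(k+1)}$ from it. Choose it with $|\varphi^{(l)}|=O(k^l)$ for $l\le2$. Set

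$$\varphi_j(z)=\prod_{l=1}^k\varphi\Big(z_l-\frac{jh}{k+1}\Big),\qquad\tilde F(z)=\frac{\sum_j\varphi_j(z)F(\Pi c_j(z))}{\sum_j\varphi_j(z)}.$$

Each coordinate makes a factor smaller than $1$ for at most one $j$, so the denominator is at least $1$. The map $\tilde F$ is thus smooth, takes values in the cube, and has first and second derivatives bounded by $\operatorname{poly}(k)$. It satisfies $\|\tilde F-F\circ\Pi\|_\infty\le\varepsilon_0/2$.

Apply Appendix E, with $d=2k$, to

$$W(u)=u-\frac{\tilde F(2\sqrt k\,u)}{2\sqrt k}.$$

This field is admissible because $\|W(u)-u\|\le\frac12$. We may take $\tau=1/\operatorname{poly}(k)$, independently of $F$. A query to $f_i$ needs $W$ and $DW$ at no more than one point, so it costs at most $k+1$ evaluations of $F$.

Let $x=(u,v)$ be an $\varepsilon$-rest point, with $\varepsilon$ below a small constant. Suppose $\|x\|\ge\frac32C_1r$. The first line of (14) and the bound $\|V(y)\|\le C(1+\|y\|)$ then give $\langle V(y),x\rangle\ge\frac\alpha4\|x\|^2$ whenever $\|y-x\|\le\varepsilon$. Every element of $\mathcal V_\varepsilon(x)$ would have norm greater than $\varepsilon$, a contradiction.

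So $\|x\|<\frac32C_1r$. Since $V$ is $C$-Lipschitz on the ball of radius $2C_1r$, we get $\|V(x)\|\le C\varepsilon$. The second line of (14) gives $\|v\|\le C\varepsilon$, and hence $\|V(u,0)\|\le C\varepsilon$.

Choose $\varepsilon=1/\operatorname{poly}(k)$ such that $C\varepsilon<\tau r\min\{\frac12,\frac{\varepsilon_0}{4\sqrt k}\}$. The third line of (14) forces $\|u\|<r$. By (4), $\|W(u/r)\|\le\varepsilon_0/(4\sqrt k)$.

The point $z=2\sqrt k\,u/r$ therefore satisfies $\|z-\tilde F(z)\|\le\varepsilon_0/2$, and

$$\|\Pi z-F(\Pi z)\|_\infty\le\|z-F(\Pi z)\|_\infty\le\varepsilon_0.$$

By Theorem 6, finding $x$ takes at least $2^{\Omega(k)}/(k+1)=2^{\Omega(d)}$ queries. $\square$
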